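\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\Luk}{\text{\L}}
\newcommand{\lang}{\mathcal{L}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\Sv}{\mathcal{S}}
\newcommand{\Aa}{\mathcal{A}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\power}{\mathcal{P}}
\newcommand{\Prop}{\mathsf{Prop}}
\newcommand{\Val}{\mathrm{Val}}
\newcommand{\sel}{\mathrm{sel}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[The Cost of Removing Truth Values]{The Cost of Removing Truth Values\\ from {\L}ukasiewicz Coalition Logic}
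\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The $(n+1)$-valued coalition logic of Kroupa and Teheux can be translated into Boolean Coalition Logic. We determine the cost of translating it into languages with fewer truth values, when formulas are written as trees, no auxiliary variables are allowed, and there are at least two players. If the target language has $m+1\leq n+1$ truth values, the coalition modalities and arbitrary truth functions, then a formula with $d$ modalities requires in the worst case exactly $r+r^2+\dots+r^d$ modalities, where $r=\lceil n/m\rceil$. If the target has at most $n$ truth values but may use arbitrary connectives of uniformly bounded modal depth, then for fixed $n\geq 2$ some formulas of size $s$ require size $s^{\Omega(\log s)}$. This is tight: one such language, with two truth values, achieves $s^{O(\log s)}$. The latter lower bound becomes exponential once a single definable propositional connective is made primitive in the source language.
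\end{abstract}
\maketitle

\section{Introduction}

Coalition Logic \cite{Pauly} describes which sets of outcomes a group of players can enforce in a game form. Kroupa and Teheux \cite{KT} replaced sets of outcomes by functions into the {\L}ukasiewicz chain $\Luk_n$ with $n+1$ elements, and introduced a many-valued modal language $\lang$ for the resulting effectivity functions. Their theory rests on homogeneity, which implies that the many-valued effectivity function of a game form is determined by its Boolean restriction \cite[Lemma 4.6]{KT}. Accordingly, they present their setting as another representation of the classical one \cite[Remark 4.10]{KT}. Indeed, every statement about the value of an $\lang$-formula can be rewritten in Coalition Logic, with atoms saying that a variable reaches a given degree. This leaves open whether the additional truth values give any advantage that a well-designed two-valued language could not match.

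Translations of finitely-valued modal logics into two-valued ones are well known. The direct translation by thresholds is exponential. The blow-up can be avoided with auxiliary variables, which preserves validity but gives up equivalence; see \cite{BCN,BMPT}. Lower bounds on the size of modal formulas have been proved for various pairs of two-valued languages \cite{DFHI,FHIK,Schnoor}. The closest work to ours is that of Berkholz, Kuske and Schwarz \cite{BKS}, continued by Pfau \cite{Pfau}. They show that eliminating bi-implication costs exponentially many modal operators, and that once bi-implication is available, no finite set of further Boolean connectives saves more than a polynomial. All these connectives are permitted in our target languages. We know of no earlier lower bound that separates modal languages by their number of truth values, whatever connectives of bounded depth the target uses.

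In this paper we prove such bounds, together with matching translations. Size always means the size of the syntax tree, and translations must be equivalent to the original formula in the same models. With at least two players, our main results are as follows.
\begin{enumerate}
\item Let the target have the values $\Luk_m$ with $m\leq n$, the coalition modalities, and all truth functions. Then $d$ modalities of $\lang$ cost, in the worst case, exactly $r+r^2+\dots+r^d$ modalities, where $r=\lceil n/m\rceil$ (Theorem~\ref{thm:exact}). The hard formulas have linear size and two variables. Thus the loss of even one truth value has an exponential cost.
\item Let $n\geq2$ be fixed, and let the target be any language with at most $n$ truth values whose connectives inspect the effectivity functions to a uniformly bounded depth. Then some $\lang$-formulas of size $s$ require size $s^{\Omega(\log s)}$ (Theorem~\ref{thm:lower}). Conversely, finitely many connectives definable in Coalition Logic suffice for a two-valued translation of size $s^{O(\log s)}$ (Theorem~\ref{thm:upper}).
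\item If one definable truth function is added to $\lang$ as a primitive, then the lower bound in (2) becomes exponential (Theorem~\ref{thm:sel}).
\end{enumerate}

We proceed as follows. Section~\ref{sec:prelim} introduces the languages. In Section~\ref{sec:conceal} we construct game forms in which a coalition has prescribed degrees of effectivity that finitely many given observers cannot tell apart. This construction underlies all three lower bounds. Section~\ref{sec:exact} proves (1). It also treats the case of one player, that is, of Kripke models, where the exponential growth rate for the same formulas is $n/m$ instead of $\lceil n/m\rceil$. Section~\ref{sec:local} proves (2) and (3). The only outside result needed is the representation theorem of Goranko, Jamroga and Turrini \cite{GJT}, recalled in Appendix~\ref{app}.

\section{Game forms and modal languages}\label{sec:prelim}

\subsection{The $\Luk_n$-valued language}
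We multiply truth degrees by $n$, so that $\Luk_n=\{0,1,\dots,n\}$ and
\[
\neg x=n-x,\qquad x\oplus y=\min(n,x+y),\qquad x\odot y=\max(0,x+y-n),
\]
with $x\to y=\neg x\oplus y$. Intervals $[x,y]$ are nonempty intervals of integers.

Let $N$ be a finite nonempty set of players. A \emph{game form} $G$ with outcomes in $S$ consists of nonempty strategy sets $\Sigma_i$ for $i\in N$ and an outcome map $\prod_i\Sigma_i\to S$. Its \emph{effectivity function} $H_G$ sends a coalition $C\subseteq N$ to the family of those $X\subseteq S$ for which some joint strategy of $C$ guarantees an outcome in $X$.

\begin{definition}
A \emph{model} is a triple $(S,H,\Val)$, where each $H(u)$, for $u\in S$, is the effectivity function of a game form with outcomes in $S$, and $\Val\colon S\times\Prop\to\Luk_n$. We call $\Val(u,-)$ the \emph{assignment} of $u$. For a map $f$ from $S$ to a finite set of integers, we put
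\[
([C]f)(u)=\max_{X\in H(u)(C)}\ \min_{v\in X}f(v).
\]
\end{definition}

These are the truly playable $\Luk_n$-models of \cite{KT}; see \cite[Theorem 4.9]{KT}. We have
\begin{equation}\label{eq:level}
([C]f)(u)\geq i\quad\text{if and only if}\quad \{f\geq i\}\in H(u)(C).
\end{equation}
Moreover, $[C](h\circ f)=h\circ[C]f$ for every nondecreasing $h$. We refer to this identity as \emph{homogeneity}.

The language $\lang$ is given by
\[
\phi::=\top\mid p\mid\neg\phi\mid\phi\to\phi\mid[C]\phi,
\]
where $\top$ has value $n$. The abbreviations $\phi\oplus\psi=\neg\phi\to\psi$ and $\phi\odot\psi=\neg(\phi\to\neg\psi)$ use each argument once. In a given model we identify a formula with the map sending each state to its value. The \emph{size} $|\phi|$ is the number of nodes in the syntax tree of $\phi$, and $\#\phi$ is the number of occurrences of modalities.

\subsection{Languages with fewer truth values}
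The target languages are interpreted in the same models. They may read the $\Luk_n$-valued assignments freely. Only the values of their formulas are restricted.

\begin{definition}\label{def:K}
For $1\leq m\leq n$, the formulas of $\KK_m$ take values in $\Luk_m$ and are given by
\[
\chi::=h(p_1,\dots,p_a;\chi_1,\dots,\chi_b)\mid[C]\chi,
\]
where $a,b\geq0$ and $h\colon\Luk_n^a\times\Luk_m^b\to\Luk_m$ is any map, applied pointwise.
\end{definition}

Thus $\KK_1$ contains Coalition Logic with all Boolean connectives and the atoms ``$p\geq i$''. We next allow the modalities to be replaced as well.

\begin{definition}
A \emph{view} on a model is an equivalence relation $\sim$ on its states. Two states $u,v$ \emph{look alike in $\sim$} if, for every coalition $D$, the families $H(u)(D)$ and $H(v)(D)$ contain the same unions of $\sim$-classes.
\end{definition}

Looking alike concerns the games played at $u$ and $v$. It should not be confused with the relation $u\sim v$.

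\begin{definition}\label{def:local}
Let $V$ be a finite set and $c\geq1$. A $k$-ary \emph{$V$-valued connective} gives, in each model, an operation $(V^S)^k\to V^S$. A tuple $g=(g_1,\dots,g_k)$ of arguments determines views $\sim_0,\sim_1,\dots$ as follows:
\begin{itemize}
\item $u\sim_0v$ if $u$ and $v$ have the same assignment and $g(u)=g(v)$;
\item $u\sim_{i+1}v$ if $u\sim_0v$ and $u,v$ look alike in $\sim_i$.
\end{itemize}
The connective has \emph{range $c$} if its value at $g$ is always constant on the $\sim_c$-classes. A \emph{local language} with values $V$ and range $c$ is any set of such connectives, possibly infinite and of unbounded arities. Its formulas are the closed terms; atoms such as ``$p\geq i$'' count as nullary connectives.
\end{definition}

\begin{example}\label{ex:local}
Consider an expression built from the arguments and the propositional variables by arbitrary pointwise functions and the operators $[D]$. If the operators are nested at most $i$ deep, then \eqref{eq:level} and induction show that the expression is constant on the $\sim_i$-classes. So every connective defined by such an expression of depth at most $c$ has range $c$. In particular, $\KK_m$ is a local language, and so is any extension of it by finitely many definable modal connectives. For the two-valued study of such connectives, see the survey \cite{BCGM}. Temporal and fixed point operators, which have unbounded range, are not covered.
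\end{example}

\begin{definition}
A $V$-valued formula $\chi$ \emph{expresses} an $\lang$-formula $\phi$ if there is $V_0\subseteq V$ such that, at every state $u$ of every model, $\chi(u)\in V_0$ if and only if $\phi(u)=n$.
\end{definition}

All lower bounds will be proved in a single model $\UU=(U,H,\Val)$, constructed in Appendix~\ref{app}, with the following property.
\begin{itemize}
\item[(U)] For every assignment $\alpha$, and every game form $G$ with outcomes in $U$ whose outcome map has finite image, some $u\in U$ has assignment $\alpha$ and $H(u)=H_G$.
\end{itemize}
Only finitely many states are reachable from each state of $\UU$. Hence, for the connectives of Example~\ref{ex:local}, the lower bounds remain true if equivalence is required only in finite models.

\section{Game forms that conceal truth degrees}\label{sec:conceal}

In this section $|N|\geq2$, the coalition $C$ satisfies $\varnothing\neq C\neq N$, and all views are on $\UU$.

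\begin{definition}
Let $f\colon U\to\Luk_n$ be onto. A finite set $\VV$ of views \emph{blurs} the interval $[x,y]\subseteq\Luk_n$ \emph{for $f$} if for every ${\sim}\in\VV$ there are states $a\sim b$ with $f(a)\leq x$ and $f(b)\geq y$. A finite nonempty family $(f_t)_{t\in T}$ of maps $U\to\Luk_n$ is \emph{independent} if it attains every vector of $\Luk_n^T$.
\end{definition}

One-element intervals are always blurred, and so are subintervals of blurred intervals. A union $\VV\cup\VV'$ blurs an interval if and only if both $\VV$ and $\VV'$ do.

The pair $a,b$ may depend on the view and on the function. The next lemma shows that, one step higher, all the views can be deceived simultaneously and about all the functions.

\begin{lemma}\label{lem:conceal}
Let $(f_t)_{t\in T}$ be independent, and suppose that $\VV$ blurs $[x_t,y_t]$ for $f_t$, for each $t\in T$. For every assignment $\alpha$ there are states $u_e$, indexed by $e\in\prod_t[x_t,y_t]$, such that:
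\begin{enumerate}
\item all the $u_e$ have assignment $\alpha$ and look alike in every view of $\VV$;
\item $([C]f_t)(u_e)=e_t$ for every $t\in T$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose a finite $Z\subseteq U$ on which $(f_t)_t$ attains every vector and which contains a witnessing pair $a\sim b$ for each $t\in T$ and each ${\sim}\in\VV$. Put
\[
X_t(i)=\{v\in Z\mid f_t(v)\geq i\},\qquad
Y_{t,\sim}=\{v\in Z\mid v\sim v'\text{ for some }v'\in X_t(y_t)\}.
\]
These sets are nonempty. Let $\Aa_e$ consist of all the sets $X_t(e_t)$ and all the sets $Y_{t,\sim}$. By Lemma~\ref{lem:playable} and (U), there is a state $u_e$ with assignment $\alpha$ such that $X\in H(u_e)(D)$ if and only if
\begin{equation}\label{eq:game}
\begin{cases}
X\supseteq Z & \text{when } C\not\subseteq D,\\
X\text{ includes a member of }\Aa_e & \text{when } C\subseteq D\neq N,\\
X\cap Z\neq\varnothing & \text{when } D=N.
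\end{cases}
\end{equation}

Let ${\sim}\in\VV$ and let $X$ be a union of $\sim$-classes. If $X\supseteq X_t(e_t)$, then $X\supseteq X_t(y_t)$ and hence $X\supseteq Y_{t,\sim}$. So $X$ includes a member of $\Aa_e$ if and only if it includes one of the sets $Y_{t,\sim'}$ with $t\in T$ and ${\sim'}\in\VV$. This condition does not depend on $e$, which proves (1).

The value $([C]f_t)(u_e)$ is the largest of the minima of $f_t$ on the members of $\Aa_e$. On $X_t(e_t)$ the minimum is $e_t$. On $Y_{t,\sim}$ it is at most $x_t\leq e_t$, because this set contains the first state of the witnessing pair. Every member indexed by $t'\neq t$ contains a state at which $f_{t'}=n$ and $f_t=0$, so there the minimum is $0$. This proves (2).
\end{proof}

\section{Translations that keep the coalition modalities}\label{sec:exact}

Fix $1\leq m\leq n$. For a coalition $C$, define
\[
\psi_0=p,\qquad \psi_{d+1}=p\oplus([C]\psi_d\odot q).
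\]
Then $\#\psi_d=d$ and $|\psi_d|=O(d+1)$. Taking $q=0$ shows that $\psi_d$ maps $U$ onto $\Luk_n$. For $i,j\in[1,n]$, let $\alpha_{ij}$ be an assignment with $p=i-1$ and $q=n-j+1$. At a state with this assignment,
\begin{equation}\label{eq:shift}
[C]\psi_d=j-1\ \Longrightarrow\ \psi_{d+1}=i-1,\qquad
[C]\psi_d\geq j\ \Longrightarrow\ \psi_{d+1}\geq i.
\end{equation}
Thus any one threshold of $\psi_{d+1}$ depends on every threshold of $\psi_d$.

\subsection{At least two players}
Put $r=\lceil n/m\rceil$ and $R_d=r+r^2+\dots+r^d$, with $R_0=0$. The upper bound is the usual translation by thresholds, taken $m$ at a time.

\begin{proposition}\label{prop:easy}
Every $\lang$-formula $\phi$ with $\#\phi=d$ is expressed by a $\KK_m$-formula with at most $R_d$ modalities.
\end{proposition}

\begin{proof}
Give the outermost modalities of $\phi$ depth $1$, and let $b(\phi)$ be the sum of $r^{\mathrm{depth}}$ over all occurrences of modalities. We construct by induction a list of $\KK_m$-formulas, with $b(\phi)$ modalities in total, such that $\phi$ is a fixed function of this list and of the variables of $\phi$.

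For atoms take the empty list, and for propositional connectives concatenate the lists of the arguments. Let $\phi=[D]\psi$. For $1\leq j\leq r$ put $h_j(x)=\min(m,\max(0,x-(j-1)m))$, so that $x=\sum_jh_j(x)$ on $\Luk_n$. Each $h_j\circ\psi$ is a $\KK_m$-formula obtained by applying one truth function to the list for $\psi$. By homogeneity, $\phi=\sum_j[D](h_j\circ\psi)$. These $r$ summands form the required list, and they contain $r(1+b(\psi))=b(\phi)$ modalities.

One more truth function expresses $\phi$. If the modalities of $\phi$ are listed by increasing depth, the $j$th has depth at most $j$. Hence $b(\phi)\leq R_d$.
\end{proof}

\begin{theorem}\label{thm:exact}
Let $|N|\geq2$, $\varnothing\neq C\neq N$ and $1\leq m\leq n$. The least number of modalities in a $\KK_m$-formula expressing $\psi_d$ is exactly $r+r^2+\dots+r^d$, where $r=\lceil n/m\rceil$. No $\lang$-formula with $d$ modalities requires more.
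\end{theorem}

\begin{proof}
Say that $\chi$ \emph{detects} $\psi_d$ if for some $i\in[1,n]$ there are no $a,b\in U$ with $\chi(a)=\chi(b)$ and $\psi_d(a)<i\leq\psi_d(b)$. A formula expressing $\psi_d$ detects it, with $i=n$. By Proposition~\ref{prop:easy}, it suffices to show that $\#\chi\geq R_d$ whenever $\chi$ detects $\psi_d$. We use induction on $d$, the case $d=0$ being trivial.

Let $\chi$ detect $\psi_{d+1}$ at $i$, and let $[D_1]\chi_1,\dots,[D_k]\chi_k$ be its outermost modal subformulas, listed by occurrence. For $l\leq k$ and $g\in[1,m]$, consider the view which only records whether $\chi_l\geq g$. Let $\VV$ be the set of these views. By \eqref{eq:level}, two states with the same assignment that look alike in all views of $\VV$ give the same value to every $[D_l]\chi_l$, and therefore to $\chi$.

Fix $j\in[1,n]$. If $\VV$ blurred $[j-1,j]$ for $\psi_d$, then Lemma~\ref{lem:conceal} with the assignment $\alpha_{ij}$ would give two such states at which $[C]\psi_d$ equals $j-1$ and $j$. By \eqref{eq:shift} this contradicts detection. So some view of $\VV$ has no class meeting both $\{\psi_d<j\}$ and $\{\psi_d\geq j\}$. Both sets are nonempty and the view has at most two classes, so these sets are its classes.

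Different values of $j$ give different views, and each $\chi_l$ contributes at most $m$ views. Hence at least $r$ of the formulas $\chi_l$ contribute one of these $n$ views, and each such $\chi_l$ detects $\psi_d$. We conclude that $\#\chi\geq r(1+R_d)=R_{d+1}$.
\end{proof}

\subsection{One player}
If $|N|=1$, then a game form amounts to a nonempty set of successors. The models are the serial $\Luk_n$-valued Kripke models with crisp accessibility relation (see \cite{BEGR}), the modality $\Box=[\varnothing]$ takes the minimum over the successors, and $[N]=\neg\Box\neg$. The exponential gap survives, but the rounding in Theorem~\ref{thm:exact} does not.

\begin{theorem}\label{thm:kripke}
Let $|N|=1$, $C=\varnothing$, $1\leq m\leq n$, $d\geq1$ and $\kappa=n/m$. The least number of modalities in a $\KK_m$-formula expressing $\psi_d$ lies between $\kappa+\kappa^2+\dots+\kappa^d$ and $d+d^2\kappa^d\ln n$.
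\end{theorem}

\begin{proof}
We may assume that $\Box$ is the only modality used. Say that a list of formulas \emph{tests} $\psi_d$ if for some $i\in[1,n]$ no two states $a,b\in U$ with $\psi_d(a)=i-1<\psi_d(b)$ agree on the whole list. We show by induction that such a list contains at least $R'_d=\kappa+\dots+\kappa^d$ modalities, where $R'_0=0$.

Let $\Box\chi_1,\dots,\Box\chi_k$ be the outermost modal subformulas of a list that tests $\psi_{d+1}$. By (U) and \eqref{eq:shift}, for finite nonempty $Z\subseteq U$ the numbers $\min_Z\chi_l$ determine $\min_Z\psi_d$. Put
\[
g_l(j)=\min\{\chi_l(v)\mid\psi_d(v)\geq j\},\qquad J_j=\{l\mid g_l(j-1)<g_l(j)\}.
\]
Since $g_l\colon\Luk_n\to\Luk_m$ is nondecreasing, each $l$ lies in at most $m$ of the sets $J_1,\dots,J_n$.

Fix $j\in[1,n]$ and a finite nonempty $Z\subseteq\{\psi_d\geq j\}$ on which all the minima $g_l(j)$ are attained. If $\psi_d(a)=j-1$, then $\psi_d$ has different minima on $Z$ and $Z\cup\{a\}$, so $\chi_l(a)<g_l(j)$ for some $l$. This $l$ lies in $J_j$, and $\chi_l(a)<\chi_l(b)$ whenever $\psi_d(b)\geq j$. Hence $J_j$ is nonempty and $(\chi_l)_{l\in J_j}$ tests $\psi_d$. Therefore $\sum_{l\in J_j}(1+\#\chi_l)\geq1+R'_d$. Summing over $j$ gives $\sum_l(1+\#\chi_l)\geq\kappa(1+R'_d)=R'_{d+1}$.

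For the upper bound, let $B=B_0\times\dots\times B_{d-1}$ be a product of $m$-element subsets of $[0,n-1]$. Let $h_k$ round upwards to the nearest element of $B_k\cup\{n\}$, and put
\[
\psi^B_0=p,\qquad\psi^B_{k+1}=p\oplus(\Box(h_k\circ\psi_k^B)\odot q).
\]
Then $\psi^B_k\geq\psi_k$. As $h_k$ takes $m+1$ values, the condition $\psi^B_d=n$ is expressible in $\KK_m$ with $d$ modalities. Given a state $u_d$, choose for $k=d-1,\dots,0$ a successor $u_k$ of $u_{k+1}$ that minimizes $\psi_k$. If $\psi_k(u_k)\in B_k\cup\{n\}$ for all $k<d$, then induction gives $\psi^B_k(u_k)=\psi_k(u_k)$ for all $k\leq d$. Consequently $\psi_d=\min_B\psi^B_d$ whenever $B$ runs through a cover of $[0,n-1]^d$.

A random $B$ contains a given point with probability $\kappa^{-d}$. With $M$ independent choices, the expected number of uncovered points is at most $n^d\exp(-M\kappa^{-d})$. So there is a cover with at most $1+d\kappa^d\ln n$ members.
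\end{proof}

\section{Translations into arbitrary local languages}\label{sec:local}

\subsection{A two-valued translation of quasi-polynomial size}
The exponential bound of Theorem~\ref{thm:exact} can be escaped by changing the modalities. We write a truth degree as a sum of $n$ bits that need not be in decreasing order, and let new modalities compute the marginal contribution of each bit. For $\{0,1\}$-valued arguments and $1\leq k\leq n$, put
\[
\Delta_{C,k}(g_1,\dots,g_k)=[C](g_1+\dots+g_k)-[C](g_1+\dots+g_{k-1}).
\]
This is $0$ or $1$, because $[C]$ is monotone and commutes with adding $1$. By \eqref{eq:level}, it is defined in Coalition Logic by the following formula of depth one:
\[
\bigvee_{j=1}^k\bigl([C](g_1+\dots+g_k\geq j)\wedge\neg[C](g_1+\dots+g_{k-1}\geq j)\bigr).
\]

\begin{theorem}\label{thm:upper}
Fix $n$ and $N$. Consider the two-valued local language consisting of the atoms ``$p\geq k$'', the Boolean connectives of arity at most $2n$, and the connectives $\Delta_{C,k}$. Every $\lang$-formula $\phi$ is expressed in this language by a formula of size at most
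\[
1+s(s+1)^{(n-1)(1+\log_2s)},\qquad\text{where } s=2|\phi|.
\]
\end{theorem}

\begin{proof}
Rewrite $\phi$ with $\oplus$ in place of $\to$, so that its size is at most $s$. Order the arguments of every subformula $\psi\oplus\rho$ so that $|\psi|\geq|\rho|$. For $0\leq k\leq n$, define integer-valued maps by
\begin{gather*}
\sigma_k(\top)=k,\qquad\sigma_k(p)=\min(k,p),\qquad\sigma_k(\neg\psi)=k-\sigma_k(\psi),\\
\sigma_k([C]\psi)=[C]\sigma_k(\psi),\qquad
\sigma_k(\psi\oplus\rho)=\min\bigl(k,\sigma_k(\psi)+\sigma_n(\rho)\bigr).
\end{gather*}
Induction on $\psi$ shows that $\sigma_0(\psi)=0$, that $\sigma_n(\psi)=\psi$, and that $\beta_k(\psi)=\sigma_k(\psi)-\sigma_{k-1}(\psi)$ is always $0$ or $1$. For $\oplus$, note that the minimum of two sequences with increments in $\{0,1\}$ has increments in $\{0,1\}$. Hence the conjunction of $\beta_1(\phi),\dots,\beta_n(\phi)$ expresses $\phi$.

Each $\beta_k$ is obtained from the bits of the immediate subformulas by a single connective. Indeed, $\beta_k(\top)$ is true, $\beta_k(p)$ is ``$p\geq k$'', and $\beta_k(\neg\psi)$ is the negation of $\beta_k(\psi)$. Next,
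\[
\beta_k([C]\psi)=\Delta_{C,k}(\beta_1(\psi),\dots,\beta_k(\psi)).
\]
Finally, $\beta_k(\psi\oplus\rho)$ is a Boolean function of $\beta_1(\psi),\dots,\beta_k(\psi)$ and $\beta_1(\rho),\dots,\beta_n(\rho)$.

A node of the resulting formula, other than the root, is specified by a node of $\phi$ and a sequence of indices from $[1,n]$ along the path leading to it. The index can increase only when the path enters the smaller argument of a $\oplus$. As in the heavy path argument of Sleator and Tarjan \cite{ST}, this happens at most $\log_2s$ times, since it at least halves the size. The path thus consists of at most $1+\log_2s$ fixed segments on which the indices are nonincreasing. On each segment the sequence is determined by the multiplicities of $1,\dots,n-1$, which leaves at most $(s+1)^{n-1}$ possibilities.
\end{proof}

We shall prove that the order $\log s$ of the exponent is optimal. For the rest of this section, let $n\geq2$, $|N|\geq2$ and $\varnothing\neq C\neq N$, and fix a local language with range $c$ and values $V$, where $|V|\leq n$. Put
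\[
\lambda=\lceil\log_2n\rceil,\qquad K=10c(1+\lambda),
\]
and note that $\lambda<n$. All formulas are evaluated in $\UU$.

\subsection{Formulas associated with trees}\label{sub:trees}
Let $T$ be a finite rooted tree, drawn with the root at the top. We speak of \emph{vertices} of $T$ and reserve the word \emph{node} for syntax trees. Using distinct variables $p_t,q_t$ for $t\in T$, define
\[
\phi_t=p_t\oplus\bigoplus_{t'\text{ child of }t}([C]\phi_{t'}\odot q_{t'}),
\]
so that $\phi_t=p_t$ at a leaf. The formula at the root has size $O(|T|)$. The family $(\phi_t)_{t\in T}$ is independent, as one sees by setting every $q_t$ to $0$.

\begin{definition}
For a finite set $\VV$ of views, let $w_t(\VV)$ be the largest cardinality of an interval that $\VV$ blurs for $\phi_t$. We say that $\VV$ \emph{resolves} $t$ if $w_t(\VV)=1$, and that $\VV$ \emph{touches} $t$ if some two-element interval is not blurred for $\phi_t$.
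\end{definition}

Both properties are preserved when $\VV$ is enlarged. Moreover:
\begin{itemize}
\item[(T)] A resolved vertex is touched, and a vertex is touched by $\VV\cup\VV'$ if and only if it is touched by $\VV$ or by $\VV'$.
\end{itemize}

\begin{definition}
Let $\VV,\VV'$ be finite sets of views. We say that $\VV'$ is \emph{obtained from $\VV$ with $k$ inputs} if there is a map $\theta\colon U\to V^k$ with the following property. Whenever two states have the same assignment and the same value of $\theta$, and look alike in every view of $\VV$, they are related by every view of $\VV'$.
\end{definition}

The next lemma says that the information gained in passing from $\VV$ to $\VV'$, taken over all vertices together, must fit into the inputs.

\begin{lemma}\label{lem:count}
Let $\VV'$ be obtained from $\VV$ with $k$ inputs. For each $t\in T$, let $A_t\subseteq\Luk_n$ be a nonempty set such that
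\begin{enumerate}[\upshape(a)]
\item $\max A_t-\min A_t\leq\sum_{t'\text{ child of }t}(w_{t'}(\VV)-1)$;
\item if $x<y$ belong to $A_t$, then $\VV'$ does not blur $[x,y]$ for $\phi_t$.
\end{enumerate}
Then $\prod_t|A_t|\leq n^k$.
\end{lemma}

\begin{proof}
For each $t$, choose an interval $[x_t,y_t]$ of cardinality $w_t(\VV)$ that $\VV$ blurs for $\phi_t$. Apply Lemma~\ref{lem:conceal} with the assignment $p_t=\min A_t$, $q_t=n-x_t$. Then
\[
\phi_t(u_e)=\min\Bigl(n,\ \min A_t+\sum_{t'\text{ child of }t}(e_{t'}-x_{t'})\Bigr).
\]
Different vertices have disjoint sets of children. So by (a), every vector of $\prod_tA_t$ equals $(\phi_t(u_e))_t$ for some $e$. Select one state $u_e$ for each vector.

If two selected states had the same value of $\theta$, they would be related by every view of $\VV'$. At a vertex $t$ where their vectors have entries $x<y$, they would witness that $\VV'$ blurs $[x,y]$, contrary to (b). Hence there are at most $|V|^k\leq n^k$ vectors.
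\end{proof}

\begin{lemma}\label{lem:exceptions}
Let $\VV'$ be obtained from $\VV$ with $k$ inputs. At most $k\lambda$ vertices are touched by $\VV'$ and have a child that is not resolved by $\VV$.
\end{lemma}

\begin{proof}
At each such vertex let $A_t$ be a two-element interval not blurred by $\VV'$, and elsewhere let $A_t=\{0\}$. Apply Lemma~\ref{lem:count}.
\end{proof}

The following lemma is the place where one missing truth value makes a difference.

\begin{lemma}\label{lem:branch}
Let $\VV$ be obtained from itself with at most one input, and suppose that $\VV$ resolves $t$. If $b$ is a descendant of $t$ with $n$ children, then $\VV$ resolves a child of $b$.
\end{lemma}

\begin{proof}
Suppose not. Let $b=t_1,t_2,\dots,t_h=t$ be the path from $b$ up to $t$. Put $\omega_0=n+1$ and $\omega_i=w_{t_i}(\VV)$ for $1\leq i\leq h$. Let $A_{t_i}$ be the set of multiples of $\omega_i$ in $[0,\omega_{i-1}-1]$, and take $\{0\}$ at all other vertices.

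Condition (a) holds at $b$, since each of its $n$ children contributes at least $1$ to the sum. It holds at $t_i$ for $i>1$, since the child $t_{i-1}$ contributes $\omega_{i-1}-1$. Condition (b) holds because an interval between distinct multiples of $\omega_i$ has more than $\omega_i$ elements. But
\[
\prod_{i=1}^h|A_{t_i}|\geq\prod_{i=1}^h\frac{\omega_{i-1}}{\omega_i}=\frac{n+1}{\omega_h}=n+1,
\]
which contradicts Lemma~\ref{lem:count}.
\end{proof}

\subsection{Pieces of a formula}
Let $\chi$ be a formula of the local language. We identify each node $z$ of $\chi$ with the value of the subformula at $z$. The arguments of $z$ determine views $\sim^z_i$ as in Definition~\ref{def:local}. For a set $W$ of nodes, put
\[
\VV(W)=\{{\sim^z_i}\mid z\in W,\ 0\leq i<c\}.
\]
We say that $W$ resolves or touches a vertex if $\VV(W)$ does. An \emph{input} of $W$ is a node outside $W$ that is an argument of a node in $W$. A \emph{piece} is a full subtree of $\chi$ from which at most one proper full subtree has been removed. Thus a piece is nonempty and has at most one input.

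\begin{lemma}\label{lem:piece}
Suppose that $u,v$ have the same assignment, agree on the inputs of $W$, and look alike in every view of $\VV(W)$. Then they agree on all nodes of $W$ and are related by all views of $\VV(W)$. In particular, if $W$ has $k$ inputs, then $\VV(W)$ is obtained from itself with $k$ inputs.
\end{lemma}

\begin{proof}
Treat the nodes $z\in W$ from the bottom up. The states agree on the arguments of $z$, so $u\sim^z_0v$. For $i<c$ they look alike in $\sim^z_i$, so $u\sim^z_{i+1}v$. Since the connective at $z$ has range $c$, they agree on $z$.
\end{proof}

We now show that a piece which deals with a long path of $T$ contains many disjoint pieces, each of which resolves a vertex of that path.

\begin{lemma}\label{lem:split}
Let $P$ be a downward path in $T$ with $\ell+1$ vertices. Suppose that a piece $W$ touches every vertex of $P$ and resolves at least one. Then $W$ includes at least $\ell/K$ pairwise disjoint pieces, each of which resolves a vertex of $P$.
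\end{lemma}

\begin{proof}
Call a piece \emph{active} if it resolves a vertex of $P$. Let $M\geq1$ be the largest number of pairwise disjoint active pieces included in $W$. For a set of views or of nodes, let $\mu$ be the number of vertices of $P$, other than the lowest, that it touches. Then $\mu(W)=\ell$, and $\mu$ is subadditive by (T). If $\VV'$ is obtained from $\VV$ with $k$ inputs, Lemma~\ref{lem:exceptions} and (T) give
\begin{equation}\label{eq:mu}
\mu(\VV')\leq k\lambda+|\{t\in P\mid\VV\text{ resolves }t\}|\leq k\lambda+1+\mu(\VV).
\end{equation}
By the first inequality and Lemma~\ref{lem:piece}, an inactive piece has $\mu\leq\lambda$, and it has $\mu=0$ if it has no input.

For $z\in W$, let $W_z$ be the piece formed by the nodes of $W$ in the subtree of $z$. Call $z$ \emph{main} if $W_z$ is active or has an input, and \emph{minor} otherwise. The top node of $W$ is main, and the main nodes are upward closed in $W$. If $y$ is minor, then $W_y$ is a full subtree and $\mu(W_y)=0$. For a main node $z$, let $\hat z$ consist of $z$ and the subtrees of its minor arguments. The sets $\hat z$ partition $W$. Let $k(z)$ be the number of inputs of $\hat z$. We claim that
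\begin{equation}\label{eq:node}
\mu(\hat z)\leq c(1+k(z)\lambda).
\end{equation}
Put $\Sv_i=\VV(\hat z\setminus\{z\})\cup\{{\sim^z_j}\mid j<i\}$ for $0\leq i\leq c$. Then $\mu(\Sv_0)=0$ and $\Sv_c=\VV(\hat z)$. Let $i<c$, and suppose that $u,v$ have the same assignment, agree on the inputs of $\hat z$, and look alike in all views of $\Sv_i$. The set $\hat z\setminus\{z\}$ has no input. By Lemma~\ref{lem:piece}, the states $u,v$ are related by all views of $\Sv_0$ and agree on the minor arguments of $z$. They therefore agree on all arguments of $z$, and so $u\sim^z_jv$ for all $j\leq i$. Thus $\Sv_{i+1}$ is obtained from $\Sv_i$ with $k(z)$ inputs, and $c$ applications of \eqref{eq:mu} prove \eqref{eq:node}.

The main nodes, together with the input of $W$ if there is one, form a tree $Q$ in which a main node $z$ has $k(z)$ children. If $k(z)=0$, then $\hat z=W_z$ is active. So there are at most $M$ such nodes, and $Q$ has at most $M+1$ leaves. It follows that at most $M$ nodes have $k(z)\geq2$, and that the sum of $k(z)$ over these nodes is at most $2M$. By \eqref{eq:node}, the sum of $\mu(\hat z)$ over all main nodes with $k(z)\neq1$ is at most $2c(1+\lambda)M$.

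The main nodes with $k(z)=1$ form maximal chains in $Q$. Each chain lies immediately above a leaf or a branching node of $Q$, so there are at most $3M$ chains. For a segment of consecutive nodes of a chain, the union of the sets $\hat z$ is a piece. Cut each chain into segments from the bottom up, ending a segment as soon as its piece becomes active. At most $M$ segments are active in total, and each chain has at most one other segment. Hence there are at most $4M$ segments.

The piece of a segment consists of $\hat z$ for its top node $z$ and a remainder, which is empty or an inactive piece. It therefore has $\mu\leq c(1+\lambda)+\lambda\leq2c(1+\lambda)$. Adding up, we obtain
\[
\ell=\mu(W)\leq2c(1+\lambda)M+8c(1+\lambda)M=KM.\qedhere
\]
\end{proof}

\subsection{The quasi-polynomial lower bound}
Fix $j\geq1$ and put $\ell=n^{2j}$. Let $T_0$ be a single vertex. Let $T_{h+1}$ consist of a path with $\ell+1$ vertices, called the \emph{stem}, whose lowest vertex has $n$ children, each of them the root of a copy of $T_h$. Then $|T_h|\leq(\ell+2)n^h$. Let $T$ be $T_{2j}$ with a new root placed above it, and let $\Phi_j$ be the formula at this new root.

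\begin{lemma}\label{lem:descent}
If a piece resolves a vertex on the stem of a copy of $T_{h+2}$ in $T$, then it resolves all vertices of some copy of $T_h$.
\end{lemma}

\begin{proof}
Below the given stem lie $n$ disjoint copies of $T_{h+1}$. By Lemma~\ref{lem:piece}, we may apply Lemma~\ref{lem:branch} to the lowest vertex of the stem of each of them. This yields $n$ disjoint copies of $T_h$ whose roots are resolved. If one of these is not entirely resolved, then it contains a resolved vertex with an unresolved child. By Lemma~\ref{lem:exceptions} there are at most $\lambda<n$ such vertices in $T$. So one of the copies is entirely resolved.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $n\geq2$ and $|N|\geq2$. The $\lang$-formulas $\Phi_j$ have size $O(n^{4j})$. In every local language with at most $n$ truth values and range $c$, a formula expressing $\Phi_j$ has size at least
\[
(n^{2j}/K)^j,\qquad\text{where }K=10c(1+\lceil\log_2n\rceil).
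\]
Hence, for fixed $n$ and $c$, some $\lang$-formulas of size at most $s$ require size at least $s^{(1/8-o(1))\log_ns}$.
\end{theorem}

\begin{proof}
Let $\chi$ express $\Phi_j$. We first show that, for $0\leq i\leq j$, a piece of $\chi$ that resolves all vertices of a copy of $T_{2i}$ has at least $(\ell/K)^i$ nodes. This is clear for $i=0$. For $i>0$, apply Lemma~\ref{lem:split} to the stem of the copy. It gives at least $\ell/K$ disjoint pieces, each resolving a vertex of the stem. By Lemma~\ref{lem:descent}, each of them resolves all vertices of a copy of $T_{2i-2}$, and the induction hypothesis applies.

Now let $W$ be the set of all nodes of $\chi$, which is a piece without input. Let $t$ be the root of $T_{2j}$. Suppose that $\VV(W)$ blurs an interval $[x,x+1]$ for $\phi_t$. Apply Lemma~\ref{lem:conceal} to the single function $\phi_t$, with $q_t=n-x$ and with the variable $p$ of the new root equal to $n-1$. We obtain two states at which $\Phi_j$ has values $n-1$ and $n$. By Lemma~\ref{lem:piece} they agree on $\chi$, a contradiction.

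Thus $W$ resolves $t$. By Lemma~\ref{lem:exceptions} with $k=0$, it also resolves all descendants of $t$. Therefore $|\chi|\geq(\ell/K)^j$. For the last assertion, take $j=\frac14\log_ns-O(1)$.
\end{proof}

\begin{remark}
For fixed $n\geq2$ and $|N|\geq2$, Theorems~\ref{thm:upper} and~\ref{thm:lower} show that the best worst-case size attainable in a local language is $s^{\Theta(\log s)}$ for every number of truth values from $2$ to $n$. With $n+1$ values it is linear, since $\lang$ itself is a local language.
\end{remark}

\subsection{One additional connective}
The translation of Theorem~\ref{thm:upper} relies on the fact that changing one argument of a primitive connective by $1$ changes its value by at most $1$. The \emph{selector}
\[
\sel(x;y_0,\dots,y_n)=y_x
\]
does not have this property. It is nevertheless definable in $\Luk_n$, as $\bigvee_i(\delta_i(x)\wedge y_i)$. Here $\delta_i(x)$ is $n$ for $x=i$ and $0$ otherwise; it is a Boolean combination of the threshold terms of \cite[Definition 4.5]{KT}. Add $\sel$ to $\lang$ as a primitive, and put
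\[
\xi_0=p_{0,0},\qquad\xi_t=\sel([C]\xi_{t-1};p_{t,0},\dots,p_{t,n}).
\]

\begin{theorem}\label{thm:sel}
Let $n\geq2$, $|N|\geq2$, $\varnothing\neq C\neq N$ and $d\geq1$. The formula $\xi_d$ has size $1+(n+3)d$. In every local language with at most $n$ truth values and range $c$, a formula expressing $\xi_d$ has size at least $2^{\lfloor(d-1)/(2K)\rfloor}$, with $K$ as in Theorem~\ref{thm:lower}.
\end{theorem}

\begin{proof}
Let $T$ be the path with vertices $0,\dots,d$, where $t-1$ is the child of $t$. The family $(\xi_t)_{t\in T}$ is independent, as one sees by making $p_{t,0},\dots,p_{t,n}$ equal. We use it in place of $(\phi_t)$ in Section~\ref{sub:trees}, with one change: $\VV$ now \emph{touches} $t$ if it does not blur $[0,n]$ for $\xi_t$, that is, if $w_t(\VV)\leq n$. Property (T) still holds.

Lemma~\ref{lem:count} holds with (a) replaced by the conditions $|A_0|=1$ and $|A_t|\leq w_{t-1}(\VV)$ for $t\geq1$. Indeed, in its proof choose the assignment so that $p_{0,0}\in A_0$ and $x\mapsto p_{t,x}$ maps $[x_{t-1},y_{t-1}]$ onto $A_t$. Then every vector of $\prod_tA_t$ is attained at some $u_e$, and the rest of the proof is unchanged. Using $\{0,n\}$ in place of a two-element interval, we recover Lemma~\ref{lem:exceptions}. Lemma~\ref{lem:split} follows as well, since its proof uses touching only through (T) and Lemma~\ref{lem:exceptions}.

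We claim that a piece $W$ which resolves $t$ touches every $b<t$. Write $\omega_i=w_i(\VV(W))$, and suppose that $\omega_b=n+1$ and $\omega_t=1$. For $b<i\leq t$, let $A_i$ consist of
\[
a_i=\min\bigl(\omega_{i-1},\lceil(n+1)/\omega_i\rceil\bigr)
\]
multiples of $\omega_i$ in $[0,n]$, and take singletons elsewhere. We show by induction on $i\geq b$ that $a_{b+1}\cdots a_i\geq(n+1)/\omega_i$. For $i=b$ both sides are $1$. For $i>b$, either the last factor alone is at least $(n+1)/\omega_i$, or it equals $\omega_{i-1}$ and the product is at least $n+1$. For $i=t$ this contradicts Lemma~\ref{lem:count}, and the claim follows.

By the claim and Lemma~\ref{lem:split} with $\ell=2K$, a piece that resolves a vertex $t\geq2K$ includes two disjoint pieces, each of which resolves a vertex $t'\geq t-2K$. By induction, a piece that resolves $t$ has at least $2^{\lfloor t/(2K)\rfloor}$ nodes.

Finally, the set of all nodes of a formula $\chi$ expressing $\xi_d$ resolves $d-1$. Otherwise its views blur some $[x,x+1]$ for $\xi_{d-1}$. Then Lemmas~\ref{lem:conceal} and~\ref{lem:piece}, with $p_{d,x}=0$ and $p_{d,x+1}=n$, give two states that agree on $\chi$ and at which $\xi_d$ has values $0$ and $n$.
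\end{proof}

\section{Conclusions and future research}

The passage from $\Luk_n$-valued effectivity functions to Boolean ones loses no information about coalitional power, but it has an unavoidable cost in formula size. We list some questions that our results leave open.
\begin{enumerate}
\item The exponents in Theorems~\ref{thm:upper} and~\ref{thm:lower} are both of order $\log s$, but their constants depend differently on $n$. It would be interesting to find the right constant, even for $n=2$.
\item Lemma~\ref{lem:conceal} needs a coalition that has an opponent. We do not know whether Theorems~\ref{thm:lower} and~\ref{thm:sel} have analogues for Kripke models.
\item Our lower bounds do not cover languages with operators of unbounded range, such as ATL. They also concern trees only: if subformulas may be shared, the translation by thresholds is linear for fixed $n$.
\end{enumerate}

\appendix
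\section{Truly playable functions and the model $\UU$}\label{app}

A map $E\colon\power N\to\power\power S$ is \emph{truly playable} if:
\begin{enumerate}
\item each $E(D)$ is closed under supersets, contains $S$ and does not contain $\varnothing$;
\item $X\in E(D_1)$, $Y\in E(D_2)$ and $D_1\cap D_2=\varnothing$ imply $X\cap Y\in E(D_1\cup D_2)$;
\item $S\setminus X\notin E(\varnothing)$ implies $X\in E(N)$;
\item $E(\varnothing)$ is a principal filter.
\end{enumerate}

\begin{theorem}[{\cite[Theorem 1]{GJT}; see also \cite[Theorem 2.7]{KT}}]\label{thm:GJT}
Let $|N|\geq2$ and $|S|\geq2$. A map $E\colon\power N\to\power\power S$ is the effectivity function of a game form if and only if it is truly playable.
\end{theorem}

\begin{lemma}\label{lem:playable}
Let $\varnothing\neq C\neq N$ and $|S|\geq2$. Let $Z\subseteq S$ be finite, and let $\Aa_e$ be any nonempty family of nonempty subsets of $Z$. Then \eqref{eq:game} defines the effectivity function of a game form whose outcome map has image $Z$.
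\end{lemma}

\begin{proof}
Let $E$ be the map defined by \eqref{eq:game}. Conditions (1), (3) and (4) are immediate. Moreover, $E(D)$ increases with $D$, and whether $X\in E(D)$ depends only on $X\cap Z$. In (2), one of the two disjoint coalitions, say $D_2$, does not include $C$. Then $Y\supseteq Z$, so $X\cap Y\in E(D_1)\subseteq E(D_1\cup D_2)$. Theorem~\ref{thm:GJT} provides a game form. The image of its outcome map is the least member of $E(\varnothing)$, which is $Z$.
\end{proof}

It remains to construct $\UU$. Let $U_0$ consist of one state, with any assignment, whose game has that state as its only outcome. Given $U_i$, consider the effectivity functions of game forms whose outcome set is a finite subset of $U_i$, and choose one game form for each. Obtain $U_{i+1}$ by adding to $U_i$ a new state for every pair of an assignment and a chosen game form. Put $U=\bigcup_iU_i$, and regard all the chosen game forms as having outcomes in $U$. Every finite subset of $U$ lies in some $U_i$, so (U) holds. By induction on $i$, only finitely many states are reachable from each state of $U_i$.

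\begin{thebibliography}{99}

\bibitem{BCN} G.~Badia, X.~Caicedo and C.~Noguera, \emph{Frame definability in finitely-valued modal logics}, arXiv:2206.12953.

\bibitem{BKS} C.~Berkholz, D.~Kuske and C.~Schwarz, \emph{Boolean basis, formula size, and number of modal operators}, arXiv:2408.11651.

\bibitem{BCGM} N.~Bezhanishvili, B.~ten Cate, A.~Ganguly and A.~Meier, \emph{Modal fragments}, arXiv:2603.05055.

\bibitem{BMPT} S.~Borgwardt, T.~Mailis, R.~Pe\~naloza and A.-Y.~Turhan, \emph{Answering fuzzy conjunctive queries over finitely valued fuzzy ontologies}, J. Data Semantics \textbf{5} (2016), 55--75.

\bibitem{BEGR} F.~Bou, F.~Esteva, L.~Godo and R.~O.~Rodr\'iguez, \emph{On the minimum many-valued modal logic over a finite residuated lattice}, J. Logic Comput. \textbf{21} (2011), 739--790.

\bibitem{DFHI} H.~van Ditmarsch, J.~Fan, W.~van der Hoek and P.~Iliev, \emph{Some exponential lower bounds on formula-size in modal logic}, Advances in Modal Logic \textbf{10} (2014), 139--157.

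\bibitem{FHIK} T.~French, W.~van der Hoek, P.~Iliev and B.~Kooi, \emph{On the succinctness of some modal logics}, Artificial Intelligence \textbf{197} (2013), 56--85.

\bibitem{GJT} V.~Goranko, W.~Jamroga and P.~Turrini, \emph{Strategic games and truly playable effectivity functions}, Auton. Agents Multi-Agent Syst. \textbf{26} (2013), 288--314.

\bibitem{KT} T.~Kroupa and B.~Teheux, \emph{Modal extensions of {\L}ukasiewicz logic for modeling coalitional power}, arXiv:1411.6452.

\bibitem{Pauly} M.~Pauly, \emph{A modal logic for coalitional power in games}, J. Logic Comput. \textbf{12} (2002), 149--166.

\bibitem{Pfau} S.~Pfau, \emph{Boolean basis and succinctness of modal logic and computation tree logic via Hella--Vilander games}, arXiv:2611.41525.

\bibitem{Schnoor} H.~Schnoor, \emph{The relative succinctness and expressiveness of modal logics can be arbitrarily complex}, arXiv:1410.5993.

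\bibitem{ST} D.~D.~Sleator and R.~E.~Tarjan, \emph{A data structure for dynamic trees}, J. Comput. System Sci. \textbf{26} (1983), 362--391.

\end{thebibliography}

\end{document}
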